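# Markdown Pricing across Stores with a Limited Number of Price Reviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer that never raises a price can still learn about demand by marking down a few stores ahead of the others. Eren and Maglaras (2010) studied this problem with two periods and noiseless observations. We study it with $m$ stores, Poisson arrivals with known market size $\Lambda$, an arbitrary willingness-to-pay distribution on a known range, and any fixed number $B\ge2$ of periods with preset dates. We determine, up to logarithmic factors, how far the optimal competitive ratio falls short of one. The upper bounds hold for every shared stock that is at least proportional to $\Lambda$, and the lower bounds hold for ample stock. a) With identical stores and a fixed grid of at least three prices, the loss is $1/m+\Lambda^{-(B-1)/(2B)}$. It therefore takes $2^B-1$ markdown periods to reach the exponent of $\Lambda$ that unrestricted bandit policies reach in $B$. b) With identical stores and a continuous price range, the loss is $1/m+\Lambda^{-\gamma_B}$, where an explicit recursion gives $\gamma_B=1/5,\ 11/43,\ 91/323,\ldots\to1/3$. c) With $m\le\Lambda$ arbitrarily different stores and a fixed grid, the loss against the best chain-wide pricing is an explicit maximum of $B$ terms.

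## 1 Introduction

Most policies for learning an unknown demand curve move the price up and down, and revise it after every sale. Retailers of seasonal goods often have neither freedom. Their markdowns are permanent, and they review prices a few times per season. This paper determines what the two restrictions cost when they are imposed together.

Consider a chain that sells one product from a common stock. To see how a lower price would perform, it must mark down some stores, and these cannot return if the old price proves better. The other stores must stay high in the meantime, which is costly if the lower price proves better. How many stores should be committed at each review? Where should the others wait? How much is one more review worth?

Eren and Maglaras (2010, Section 3.2) formulated this problem under the competitive ratio criterion, with two periods, ample stock and exact demand observations. They pointed to the stochastic analysis of Besbes and Zeevi (2009) as the natural next step. Without noise, an arbitrarily small and short test reveals the whole demand curve, so the ratio can be brought arbitrarily close to one. With noise, the information in a test is the product of its size and its duration, and each factor has its own cost.

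For every fixed number of periods with preset dates, our contributions are the following. 1) We find the order of the optimal loss, up to logarithms, for identical stores on a fixed price grid (Theorem 3.1). 2) We do the same when the stores have arbitrary and different demand curves, against the best chain-wide pricing (Theorem 3.2). Eren and Maglaras set this feature aside, referring to Gaur and Fisher (2005). 3) We find the order of the loss for identical stores on a continuous price range, with no continuity or unimodality assumption on demand (Theorem 4.1). The lower bounds are proved for ample stock. The policies that match them work for any shared stock that is at least proportional to the market size.

Three observations follow. First, the markdown constraint increases the need for reviews exponentially. With finitely many actions and no such constraint, $B$ batches give a relative loss of order $\Lambda^{-1/2+1/(2(2^B-1))}$, up to logarithms (Perchet et al. 2016, Gao et al. 2019). With markdowns, the best exponent is $-1/2+1/(2B)$, however many stores there are.

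Second, limited stock does not worsen these orders. This is not obvious, because the optimum then mixes two prices, and no single price is a safe place to wait. We spread the waiting stores over an upper envelope of all nearly optimal mixtures. The envelope itself may be far from optimal. A small group of stores, parked at suitable prices for the rest of the season, cancels its error.

Third, on a continuous range the firm has two things to learn. It must find which prices are good, and it must locate the drops in demand, since a store waiting just above a drop earns little. These tasks proceed at different speeds, and their interaction produces the unusual exponents.

The closest work on markdowns with noise treats a single price path. Chen (2021) and Jia, Li and Ravi (2021) show that regret over $T$ rounds is linear for Lipschitz revenue curves, and of order $T^{3/4}$ when these are also unimodal. Jia, Li and Ravi (2024) treat parametric families. Without the constraint, the order is $T^{2/3}$ for arbitrary valuations (Kleinberg and Leighton 2003).

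We borrow several ideas. The fluid bound is that of Gallego and van Ryzin (1994). Testing each price through the plausible mixture that uses it most is the balanced exploration of Badanidiyuru, Kleinberg and Slivkins (2018). Refining cells from batch to batch appears in Feng, Huang and Wang (2022). Our lower bounds use perturbations of the equal-revenue curve, as in Kleinberg and Leighton (2003), and a period-by-period case analysis similar to that of Gao et al. (2019).

The results describe orders of magnitude, and their constants grow exponentially with $B$. We do not treat review dates that depend on sales, stock that is tied to individual stores, or differing stores on a continuous range.

Section 2 gives the model and the scheduling result that all our policies use. Sections 3 and 4 treat the fixed grid and the continuous range.

## 2 Markdown Pricing with Passive Learning

### 2.1 Problem formulation

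The season is $[0,1]$. Customers arrive at each of $m$ stores by independent Poisson processes of rate $\Lambda/m$, where $\Lambda\ge3$ is known. Each customer has an independent willingness-to-pay (WtP) $v\in[a,1]$, where $0<a<1$. The WtP distribution is unknown and arbitrary. We write $q(p)=\mathbb P(v\ge p)$ and $r(p)=pq(p)$.

The set $P$ of allowed prices is either a grid $a=p_1<\dots<p_K=1$ or the interval $[a,1]$. The stores draw on a common stock of $S\ge\kappa\Lambda$ units, for a fixed $\kappa>0$, and sales end when it runs out. Stock is *ample* if $S=\infty$.

A *markdown policy* fixes dates $0=t_0<t_1<\dots<t_B=1$ in advance. Period $b$ is $[t_{b-1},t_b)$ and has length $\tau_b$. At its start the firm chooses a price path for each store for that period, using past sales and private randomization. No store's price ever rises.

Let $R(\pi,q)$ be the expected revenue of policy $\pi$. Let $R^*(q)$ be the optimal expected revenue of a firm that knows $q$, watches sales continuously, and moves a chain-wide price freely in both directions. The competitive ratio is
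$$c^*=\sup_\pi\inf_q\frac{R(\pi,q)}{R^*(q)} .$$

Throughout, positive constants $c$ and the constants in $O(\cdot)$ depend only on $a$, $B$, $\kappa$ and, in the grid case, the grid. Charging $a$ shows that $c\Lambda\le R^*\le\Lambda$. It is therefore enough to bound the worst-case *loss* $(R^*-R)/\Lambda$.

### 2.2 Reduction to price distributions

Fix a finite set $G\subseteq P$ containing $a$ and $1$. For a measure $\mu$ on $G$, write $|\mu|$ for its mass, $\mu\cdot f=\sum_p\mu(p)f(p)$, and $\bar\mu(p)=\mu([p,1])$ for its tail. Write $\mu\preceq\mu'$ if the masses agree and $\bar\mu\le\bar\mu'$. A *mixture* is a measure of mass one.

With $\rho=\min\{S/\Lambda,1\}$, the fluid value of a mixture is
$$\Phi(\nu)=\nu\cdot r-(\nu\cdot q-\rho)^+ .$$
Let $\Phi^*$ be its maximum over mixtures on $G$. The *gap* of a measure is
$$\Gamma(\mu)=|\mu|\Phi^*-\mu\cdot r+(\mu\cdot q-\rho|\mu|)^+ .$$
The gap is positively homogeneous and subadditive, and $0\le\Gamma(\mu)\le2|\mu|$.

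By linear programming, any measure can be replaced by one on at most two of its atoms that has the same mass, the same sales rate and no less revenue. Call a mixture *simple* if it has at most three atoms. Some optimal mixture has at most two atoms. Moreover, if a mixture of gap at most $w$ gives mass at least $\theta$ to a price, then so does a simple one.

A *plan* is an adaptively chosen sequence of mixtures $\mu_1\succeq\dots\succeq\mu_B$. Its *usage* is $U=\sum_b\tau_b\mu_b$. In proving upper bounds we assume $m\ge2B$, since they are trivial otherwise. The next lemma is proved in the appendix.

**Lemma 2.1** *Every plan can be carried out by a markdown policy with the following properties. Ignoring stock-outs, in period $b$ the firm observes for each $p\in G$ a count $N_b(p)$ that, given the past, is Poisson with mean $E_b(p)q(p)$. Here $E_b(p)\ge\Lambda\tau_b\mu_b(p)/2$ is known. Taking stock-outs into account,*
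$$R/\Lambda\ge\mathbb E\,\Phi(U)-2B/m-\Lambda^{-1/2}.$$
*In addition, $R^*/\Lambda$ is at most the supremum of $\Phi$ over all distributions on $P$.*

After period $b$ the firm computes
$$\hat q_b(p)=\min\{1,N_b(p)/E_b(p)\},\qquad \sigma_b(p)=\min\Big\{1,\,4\sqrt{\ln\Lambda/E_b(p)}\Big\},$$
with $\hat q_b(p)=0$ if $E_b(p)=0$. The *good event* is that $|\hat q_b-q|\le\sigma_b$ on $G$ for all $b$. A Poisson variable with mean $\lambda$ deviates from it by more than $\sqrt{2\lambda x}+x$ with probability at most $2e^{-x}$. Taking $x=2\ln\Lambda$, the good event fails with probability at most $2B|G|/\Lambda^2$.

We describe plans on the good event. If a prescribed step is ever undefined or infeasible, the firm keeps its current mixture.

Let $\hat\Phi_b$ be $\Phi$ computed from $\hat q_b$, and let $\Phi_b^-(\nu)=\hat\Phi_b(\nu)-2\nu\cdot\sigma_b$. Define
$$\mathcal C_b(\eta)=\{\nu:\ \Phi_b^-(\nu)\ge\max\Phi_b^--\eta\},$$
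and let $\mathcal C_0(\eta)$ contain all mixtures.

**Lemma 2.2** *On the good event, suppose that some mixture satisfies $\Gamma(\nu)+4\nu\cdot\sigma_b\le\eta$. Then $\mathcal C_b(\eta)$ contains every such mixture, and all its members have gap at most $2\eta$.*

**Proof:** We have $\Phi(\nu)-4\nu\cdot\sigma_b\le\Phi_b^-(\nu)\le\Phi(\nu)$. Hence $\Phi^*-\eta\le\max\Phi_b^-\le\Phi^*$, and both claims follow. □

### 2.3 Scheduling tests under limited stock

Fix a target loss $\varepsilon<1$ and numbers $w_0\ge\dots\ge w_{B-1}=\varepsilon$ with
$$w_0\ge1,\qquad 12w_b\le w_{b-1}\quad(2\le b<B).\tag{1}$$
The number $w_{b-1}$ will measure the cost of waiting in period $b$. Set
$$\tau_b=\varepsilon/w_{b-1}\ \ (b<B),\qquad J=\lceil\log_2(1/\varepsilon)\rceil,\qquad D=2^{B+1}J .$$

A *ceiling of level $w$* is a list of prices $h_j$ and mixtures $\nu_j$, for $1\le j\le J+B$, such that:

- **(C1)** $\nu_j(h_j)\ge2^{-j-1}$ and $\Gamma(\nu_j)\le12w$.
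- **(C2)** No mixture of gap at most $w$ gives mass $2^{-j}$ or more to a price above $h_j$.

The firm starts with the ceiling $h_j=1$, $\nu_j=\delta_1$, which has level $w_0$. Later ceilings are *generated* by a family of mixtures: $h_j$ is the highest price that receives mass at least $2^{-j-1}$ in some member, and $\nu_j$ is such a member.

A *test* in period $b<B$ is a pair of measures $\xi_b\succeq\xi_b'$. They give the prices of the test stores during the period and after it. We require:

- **(T1)** $\varepsilon+|\xi_b|+4D\tau_b\le1/B$.
- **(T2)** $\bar\xi_b\le2|\xi_b|\bar\zeta+\varepsilon$ for some mixture $\zeta$ of gap at most $12w_{b-1}$.
- **(T3)** $\Gamma\big(\tau_b\xi_b+(1-t_b)\xi_b'\big)=O(J\varepsilon)$.

**Proposition 2.1** *Suppose that on the good event, for each $b<B$, the firm can choose a test at time $t_{b-1}$ and, after running the period with any $\mu_b\ge\xi_b$, can compute a ceiling of level $w_b$. Then some plan has $\Gamma(U)=O(J\varepsilon)$ on the good event.*

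**Proof:** The plan consists of the tests, a reserve, counterweights and a buffer.

*The reserve.* In period $b<B$ take the ceiling of level $w_{b-1}$ and put $s=B+1-b\ge2$. The reserve has mass $M_b$, specified below, and distribution
$$e_b=e_b'+2^{-J}\delta_1,\qquad e_b'=\sum_{i=1}^J2^{-i}\delta_{h_{i+s}} .$$
We claim that
$$\bar e_b\ge\min\{1,2\bar\nu\}\quad\text{whenever }\Gamma(\nu)\le12w_b,\qquad\text{and}\qquad e_{b+1}\preceq e_b\ \text{ if }b+1<B.\tag{2}$$
Both statements are clear for $b=1$, because $e_1=\delta_1$. Let $b\ge2$, so that $12w_b\le w_{b-1}$.

Suppose $\bar\nu(p)=t>0$. Replace the part of $\nu$ on $[p,1]$ by two atoms. One of them has mass at least $t/2$, so (C2) gives $h_{i+s}\ge p$ whenever $2^{-i}\le2t$. The sum of $2^{-i}$ over all such $i\ge1$ is at least $\min\{1,2t\}$, and the atom at $1$ accounts for the terms with $i>J$. This proves the first statement.

For the second, (C1) shows that the new price $h_{i+s-1}$ has mass at least $2^{-i-s}$ in a mixture of gap at most $w_{b-1}$. By (C2) it is at most the old $h_{i+s}$.

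*The counterweights.* Let $\nu^{\rm av}=J^{-1}\sum_{i=1}^J\nu_{i+s}$. By (C1), $e_b'\le D\nu^{\rm av}$ and $\Gamma(\nu^{\rm av})\le12w_{b-1}$. At time $t_{b-1}$ the firm parks stores for the rest of the season according to the measure
$$\chi_b=\frac{M_b\tau_b}{1-t_{b-1}}\,\big(2D\nu^{\rm av}-e_b'\big).$$
Condition (T1) gives $t_{b-1}\le1/2$. Hence $|\chi_b|\le4D\tau_b$, and also $\chi_b\le2|\chi_b|\nu^{\rm av}$.

*The buffer and the masses.* A mass $(B-1)\varepsilon$ starts at price $1$. At the start of each period $b<B$, a mass $\varepsilon$ of it drops to price $a$. Put $M_0=1-(B-1)\varepsilon$, and define $M_b$ by the linear equation $M_b+|\chi_b|+|\xi_b|=M_{b-1}$. By (T1), its solution is nonnegative. In period $B$ the reserve moves to the mixture $\nu_1$ of the last ceiling.

*Feasibility.* At the start of period $b$, for $2\le b<B$, the measure $M_{b-1}e_{b-1}+\varepsilon\delta_1$ is replaced by $M_be_b+\chi_b+\xi_b+\varepsilon\delta_a$. By (2) and (T2),
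$$\bar e_b\le\bar e_{b-1},\qquad\bar\chi_b\le|\chi_b|\bar e_{b-1},\qquad\bar\xi_b\le|\xi_b|\bar e_{b-1}+\varepsilon .$$
So no tail increases. The final move of the reserve is feasible by (2), and the move from $\xi_b$ to $\xi_b'$ is feasible by definition.

*Cost.* The usage of the reserve in period $b$, added to the whole usage of $\chi_b$, is
$$2DM_b\tau_b\,\nu^{\rm av}+2^{-J}M_b\tau_b\,\delta_1 .$$
Its gap is at most $24D\varepsilon+2\varepsilon$. The reserve in period $B$ contributes at most $12\varepsilon$, the buffer at most $2B\varepsilon$, and each test $O(J\varepsilon)$. Subadditivity completes the proof. □

The lower bounds use the following standard change of measure, which is proved in the appendix.

**Lemma 2.3** *Fix a policy and ample stock. Let $\mathbb P$ and $\mathbb P'$ be two models in which the sales of store $i$ have predictable intensities $\lambda_i$ and $\lambda_i'$, bounded above and away from zero. Let $A$ be determined by the firm's randomization and the sales before time $t$. If $\sum_i\int_0^t(\lambda_i-\lambda_i')^2/\lambda_i'\le I$ on $A$, then $\mathbb P'(A)\ge e^{-I}\,\mathbb P(A)^2$.*

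The *exposure* of a set of prices by time $t$ is $\Lambda/m$ times the total time that stores have spent in that set. If two demand curves, bounded below by a positive constant, differ by $O(\Delta)$ and only on a set of exposure $O(\Delta^{-2})$, then $I=O(1)$.

## 3 Learning on a Fixed Price Grid

### 3.1 Characterization of the optimal loss

In this section $P=G$ is a fixed grid with $K\ge3$ prices.

**Theorem 3.1** *Fix $B\ge2$. For identical stores and every stock $S\ge\kappa\Lambda$,*
$$1-c^*=O\big(1/m+\Lambda^{-(B-1)/(2B)}\ln^3\Lambda\big).$$
*With ample stock, $1-c^*\ge c\,\big(1/m+\Lambda^{-(B-1)/(2B)}\big)$.*

Now let the adversary choose a separate WtP distribution for each store, with demand curves $q_1,\dots,q_m$. A chain-wide price faces the average curve $q=m^{-1}\sum_iq_i$, and the benchmark remains $R^*(q)$.

**Theorem 3.2** *Fix $B\ge2$, let $m\le\Lambda$, and define*
$$\varepsilon^*=\max_{k,n\ge0,\ k+n=B-1}\ \big(\Lambda^{k/2}\,m^{2^n-1}\big)^{-1/(k+2^{n+1}-1)} .$$
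*For arbitrarily different stores and every stock $S\ge\kappa\Lambda$, $1-c^*=O(\varepsilon^*\ln^3\Lambda)$. With ample stock, $1-c^*\ge c\,\varepsilon^*$.*

We prove the two theorems together. For identical stores put $\varepsilon^*=\Lambda^{-(B-1)/(2B)}$. Let $z_0=1$ and
$$z_{i+1}=\min\big\{\varepsilon^*\sqrt\Lambda\,z_i,\ (\varepsilon^*)^2m\,z_i^2\big\},\tag{3}$$
where the second term is omitted for identical stores. The coefficients that appear are at least one, so $z_i$ is nondecreasing.

We claim that $z_{B-1}=1/\varepsilon^*$. For identical stores this is immediate. Otherwise $z_{B-1}$ is the minimum over all ways of composing the two maps in (3). Applying the quadratic map before the linear one never gives a larger result than the reverse order. Therefore
$$z_{B-1}=\min_{k+n=B-1}(\varepsilon^*\sqrt\Lambda)^k\big((\varepsilon^*)^2m\big)^{2^n-1}=1/\varepsilon^* .$$

### 3.2 The firm's policy

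When the stores differ, the firm first numbers them in a uniformly random order. The appendix proves the following.

**Lemma 3.1** *For different stores, add $6\sqrt{\ln m/(m\mu_b(p))}$ to $\sigma_b(p)$, capping the sum at one. Then the good event fails with probability $O(1/m)$, and the revenue bound of Lemma 2.1 holds with an additional error $O(\sqrt{\ln m/m})$.*

**Proof of the upper bounds:** Let $L$ be a sufficiently large constant multiple of $\ln\Lambda$, and set
$$\varepsilon=35L\sqrt{\ln\Lambda}\;\varepsilon^*,\qquad w_b=\varepsilon L^{B-1-b}z_{B-1-b}.$$
We may assume $\varepsilon\le1/(2B)$. Then (1) holds, and $\tau_b\le1/L$ for $b<B$.

Let $\mathcal N_b=\mathcal C_b(5w_b)$. We show by induction that $\mathcal N_b$ contains every simple mixture of gap at most $w_b$, and that its members have gap at most $10w_b$. This is clear for $b=0$.

In period $b$, choose for each price $p$ a member $\nu^p$ of $\mathcal N_{b-1}$ with the largest mass at $p$. Use the test
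$$\xi_b=\xi_b'=\tau_b\sum_p\nu^p .$$
Conditions (T2) and (T3) follow from the induction hypothesis, and (T1) from the choice of $L$.

Let $\nu$ be simple with gap at most $w_b$. It belongs to $\mathcal N_{b-1}$, so $\mu_b\ge\tau_b\nu$. Summing over its atoms,
$$\nu\cdot\sigma_b\le\frac{17}{\tau_b}\sqrt{\frac{\ln\Lambda}{\Lambda}}+18\sqrt{\frac{\ln\Lambda}{m\tau_b}},$$
where the second term is absent for identical stores. By (3), $1/(\tau_b\sqrt\Lambda)\le L\varepsilon^*w_b/\varepsilon$. For different stores the same bound holds for $1/\sqrt{m\tau_b}$. Hence $\nu\cdot\sigma_b\le w_b$, and Lemma 2.2 completes the induction.

It follows that $\mathcal N_b$ generates a ceiling of level $w_b$. Proposition 2.1 and Lemmas 2.1 and 3.1 bound the loss by $O(\varepsilon\ln\Lambda+1/m)$. For different stores we have used $\varepsilon^*\ge m^{-1/2}$, which also absorbs the term $1/m$. □

### 3.3 The adversary's policy

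**Proof of the lower bounds:** Let $p^-=p_{K-1}$. Fix $r_0\in(a,p^-)$ and a small constant $\delta>0$. A store of *type* $\omega\in[-1,1]$ has demand $1$ at $a$, demand $(r_0+\delta\omega)/p^-$ on $(a,p^-]$, and demand $r_0$ above $p^-$. For small $\delta$ this is a valid demand curve, and $a\le r_0-\delta$.

Call a store *marked down* once its price is at most $p^-$. It earns at most $r_0$ per arrival before then and at most $r_0+\delta\omega$ afterwards.

Define a model $\mathbb P_\beta$ as follows. For identical stores, all types equal $\beta$. For different stores, the types are independent signs with mean $\beta$. A store's type does not affect sales until the store is marked down, so it is independent of that time. Let $X(t)$ be the fraction of stores marked down. Since $\mathbb E R^*\ge\Lambda(r_0+\delta\beta^+)$, the expected loss is at least
$$\delta|\beta|\,\mathbb E_\beta\!\int_0^1\!X\,dt\quad(\beta<0),\qquad\quad\delta\beta\,\mathbb E_\beta\!\int_0^1\!(1-X)\,dt\quad(\beta>0).\tag{4}$$
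The worst-case loss is at least this expected loss.

*The term $1/m$.* The time of the first markdown has the same law for $\beta=1$ and $\beta=-1$. If it is at most $1/2$ with probability at least $1/2$, the loss under $\beta=-1$ is at least $\delta/(4m)$. Otherwise the loss under $\beta=1$ is at least $\delta/4$.

*The term $\varepsilon^*$.* Let $f_b=1/z_{B-b}$, so that $f_B=1$. Let $b^*$ be the first $b\ge1$ with $t_b\ge f_b/2$. For $0\le b<b^*$, let $H_b$ be the event that, for every $1\le i\le b$, at most a fraction $f_i$ of the stores is marked down before $t_i$.

One of the events $H_{b-1}\setminus H_b$ with $b<b^*$, or else $H_{b^*-1}$, has $\mathbb P_0$-probability at least $1/B$. Split the last event according to whether $X(t_{b^*}/2)\ge1/2$. We obtain an index $b$ and an event $A\subseteq H_{b-1}$, determined at time $t_{b-1}$, with $\mathbb P_0(A)\ge1/(2B)$. One of the following holds throughout $A$:

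(i) $X\ge f_b/2$ on $[1/2,1]$;

(ii) $X\le1/2$ on $[0,f_b/4]$.

Put $\Delta=\varepsilon^*/f_b\le1$. Take $\beta=-\Delta/2$ in case (i) and $\beta=\Delta/2$ in case (ii). By (4), it suffices to show that $\mathbb P_\beta(A)\ge c$. This is clear for $b=1$. For $b\ge2$, (3) gives two possibilities.

Suppose first that $\Lambda f_{b-1}^2\Delta^2=1$, as always holds for identical stores. On $A$, the exposure of the marked-down prices by time $t_{b-1}$ is at most $\Lambda f_{b-1}^2=\Delta^{-2}$. The purchase probabilities under $\mathbb P_0$ and $\mathbb P_\beta$, given the past sales, differ only at these prices and by $O(\Delta)$. For random types this is because the posterior mean of a type is $\tanh(\operatorname{artanh}\beta+\ell)$, where $\ell$ is half the log-likelihood ratio of that store's sales. Lemma 2.3 now applies.

Suppose next that $mf_{b-1}\Delta^2=1$. Reveal each store's type when it is marked down. The likelihood ratio of $\mathbb P_0$ to $\mathbb P_\beta$ before time $t_{b-1}$ is $Z=\prod(1+\beta\omega_i)^{-1}$, taken over the $n$ revealed types. Each squared factor has conditional mean $(1-\beta^2)^{-1}$ under $\mathbb P_\beta$, so $\mathbb E_\beta[Z^2(1-\beta^2)^n]=1$. On $A$ we have $n\le\Delta^{-2}$. By the Cauchy–Schwarz inequality,
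$$\mathbb P_0(A)^2\le\mathbb P_\beta(A)\,\mathbb E_\beta[Z^2\mathbf 1_A]=O(\mathbb P_\beta(A)).\qquad\square$$

## 4 Learning on a Continuous Price Range

### 4.1 Characterization of the optimal loss

Now let $P=[a,1]$, with identical stores. For $\alpha\ge0$ define
$$y_{-1}=y_0=1,\qquad y_{b+1}=\tfrac13\Big(y_b+\min\{y_{b-1},\tfrac32y_b\}-\alpha\Big).\tag{5}$$
By induction, $y_0>y_1>y_2>\cdots$. For $B\ge2$, the number $y_{B-1}$ is continuous and strictly decreasing in $\alpha$. It is positive at $\alpha=0$ and nonpositive at $\alpha=2$. Let $\alpha_B$ be its unique zero, and put
$$\gamma_B=1/(3+\alpha_B).$$

**Theorem 4.1** *Fix $B\ge2$. For identical stores, prices in $[a,1]$, and every stock $S\ge\kappa\Lambda$,*
$$1-c^*=O\big(1/m+\Lambda^{-\gamma_B}\ln^2\Lambda\big).$$
*With ample stock, $1-c^*\ge c\,\big(1/m+\Lambda^{-\gamma_B}\big)$.*

Both halves of the proof use the same scales. Take $\alpha=\alpha_B$ in (5). For $\Lambda_0\ge1$ put
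$$\varepsilon=\Lambda_0^{-\gamma_B},\qquad\Delta_b=\varepsilon^{1-y_b},\qquad d_b=\sqrt{\Delta_b^3/\varepsilon},\qquad w_b=\min\{\Delta_{b-1},d_b\}.$$
Then $\varepsilon\le\Delta_b\le w_b\le1$ for $0\le b<B$, with $\Delta_0=w_0=1$ and $\Delta_{B-1}=w_{B-1}=\varepsilon$. Also $\Lambda_0\varepsilon^3\ge1$, and (5) reads
$$\Lambda_0\cdot\frac{\varepsilon}{\Delta_{b-1}}\cdot\frac{\varepsilon}{w_{b-1}}=\Delta_b^{-3}\qquad(1\le b<B).\tag{6}$$
The two fractions in (6) are the size and the duration of the test that the firm can afford in period $b$. The right side is the exposure needed to find prices that are within $\Delta_b$ of optimal.

### 4.2 The firm's policy

**Proof of the upper bound:** Take $\Lambda_0=\Lambda/(C\ln\Lambda)$ for a large constant $C$. We may assume that $\Lambda$ is large. Since the $y_b$ decrease strictly, (1) then holds and $\Delta_b\le\Delta_{b-1}/2$ for $1\le b<B$.

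*Cells and rounding.* The *level-$b$ cells* divide $[a,1]$ into $2^{\lceil\log_2(1/\Delta_b)\rceil}$ equal closed intervals. Let $G_b$ be the set of their endpoints, and let $G=G_{B-1}$.

A price in a level-$b$ cell can be replaced by a mixture of the two endpoints with the same sales rate. This lowers revenue by at most $\Delta_b$. Write $[\nu]_b$ for the result of rounding every price of $\nu$ in this way, leaving the points of $G_b$ fixed. Then
$$\Gamma([\nu]_b)\le\Gamma(\nu)+\Delta_b .$$
Rounding depends on $q$ and is used only in the analysis. Together with Lemma 2.1, it also gives $R^*/\Lambda\le\Phi^*+\varepsilon$.

Let $\mathcal N_b=\mathcal C_b(6\Delta_b)$. We maintain the following property, which is clear for $b=0$:

$(\ast_b)$ *$\mathcal N_b$ contains $[\nu]_b$ for every simple $\nu$ of gap at most $\Delta_b$, and its members have gap at most $12\Delta_b$.*

*The test in period $b$.* It has two parts.

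The first part searches the cells. For each level-$(b-1)$ cell $I$, choose $\nu^I\in\mathcal N_{b-1}$ with the largest total mass $\theta_I$ on the endpoints of $I$. Start from the measure $\varepsilon\nu^I$. Spread the mass $\varepsilon\theta_I$ on those endpoints over $I$, half uniformly on $G_b\cap I$ and half uniformly on $G\cap I$. This measure stays in place for the rest of the season.

The second part looks for drops in demand under the current ceiling $(h_j,\nu_j)$. For each $j$, let $\ell_j$ be the highest price with mass at least $2^{-j-1}$ in some member $\tilde\nu_j$ of $\mathcal N_{b-1}$. Such a price exists, by $(\ast_{b-1})$ applied to an optimal mixture with at most two atoms. Put
$$W_j=G\cap\big(\ell_j,\ \min\{\ell_j+\Delta_{b-1},h_j\}\big],\qquad g=\varepsilon w_{b-1}/\Delta_{b-1}.$$
If $W_j$ is nonempty, add the measure $g\tilde\nu_j$, with mass $g2^{-j-1}$ taken from $\ell_j$ and spread uniformly on $W_j$. This mass moves down to $\ell_j$ at the end of the period.

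*The test is admissible.* Both $|\xi_b|/(J+B+2)$ and $\tau_b$ are at most $\varepsilon/\Delta_{b-1}=\varepsilon^{y_{b-1}}$. Since $y_{b-1}>0$, (T1) holds for large $\Lambda$.

Moving mass within a cell $[\ell,\ell']$ affects the tail at $p$ only if $\ell<p\le\ell'$. So the tail of the first part exceeds that of $\sum_I\varepsilon\nu^I$ by at most $\varepsilon$. By (C1), the $j$th term of the second part has tail at most that of $g(\tilde\nu_j+\nu_j)$. All these mixtures have gap at most $12w_{b-1}$. Averaging them gives (T2).

Before any mass is moved, the usage of the test has gap at most $12\Delta_{b-1}|\xi_b|=O(J\varepsilon)$. The move in a cell $[\ell,\ell']$ changes sales by at most $\varepsilon(q(\ell)-q(\ell'))$, and revenue by at most that amount plus $\varepsilon(\ell'-\ell)$. These bounds telescope, so the gap changes by at most $3\varepsilon$. The moves in the second part affect usage of mass at most $g\tau_b\le\varepsilon$. This proves (T3).

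*What the test reveals.* A cell $I$ contains $O(\Delta_{b-1}/\Delta_b)$ points of $G_b$ and $O(\Delta_{b-1}/\varepsilon)$ points of $G$. The set $W_j$ has $O(\Delta_{b-1}/\varepsilon)$ points. By (6) and $\Lambda_0\varepsilon^3\ge1$,
$$\frac{E_b(p)}{cC\ln\Lambda}\ \ge\ \begin{cases}\theta_I\,\Delta_b^{-2}&p\in G_b\cap I,\\ \theta_I\,d_b^{-2}&p\in G\cap I,\\ 2^{-j}\Delta_{b-1}^{-2}&p\in W_j,\end{cases}\tag{7}$$
where $c$ does not depend on $C$.

Let $\nu$ be simple with gap at most $\Delta_{b-1}$. By $(\ast_{b-1})$, each atom $p$ lies in a cell $I$ with $\theta_I\ge\nu(p)$. For large $C$, (7) therefore gives
$$[\nu]_b\cdot\sigma_b\le\Delta_b,\qquad\nu\cdot\sigma_b\le d_b,\qquad2^{-j}\sigma_b\le\Delta_{b-1}/2\ \text{ on }W_j.\tag{8}$$
The first inequality and Lemma 2.2 prove $(\ast_b)$. They also show that the members of $\mathcal C_b(6w_b)$ have gap at most $12w_b$.

*The next ceiling.* Suppose first that $w_b=d_b$. By (8), every simple mixture of gap at most $w_b$ lies in $\mathcal C_b(6w_b)$. So this family generates a ceiling of level $w_b$.

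Suppose instead that $w_b=\Delta_{b-1}$. We use the family $\mathcal C_b(6w_b)\cup\mathcal N_{b-1}$, whose members have gap at most $12w_b$. To check (C2), let a simple $\nu$ of gap at most $w_b$ have $\nu(p)\ge2^{-j}$. We need a member with mass at least $2^{-j-1}$ at some price no lower than $p$.

If $p\le\ell_j$, then $\tilde\nu_j$ is such a member. So let $p>\ell_j$. The mixture $[\nu]_{b-1}\in\mathcal N_{b-1}$ has mass at least $2^{-j-1}$ at an endpoint of the cell of $p$, which gives $p\le\ell_j+\Delta_{b-1}$. The old ceiling gives $p\le h_j$. Hence $p\in W_j$. Now keep mass $2^{-j}$ at $p$ and round the rest:
$$\nu'=2^{-j}\delta_p+[\nu-2^{-j}\delta_p]_b .$$
Then $\Gamma(\nu')\le2w_b$, and (8) gives $\nu'\cdot\sigma_b\le w_b/2+\Delta_b\le w_b$. So $\nu'\in\mathcal C_b(6w_b)$, as required.

Proposition 2.1 and Lemma 2.1 now bound the loss by $O(\varepsilon\ln\Lambda+1/m)$. □

### 4.3 The adversary's policy

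**Proof of the lower bound:** The argument for the term $1/m$ in Section 3.3 applies with any $p^-\in(a,1)$. For the other term take $\Lambda_0=\Lambda$.

Let $\mathbb P_0$ correspond to the equal-revenue curve $q_0(p)=a/p$. For $a\le s<u\le1$, let $\mathbb P_{s,u}$ correspond to the curve that equals $a/s$ on $(s,u]$ and $q_0$ elsewhere. This curve differs from $q_0$ by $O(u-s)$. Its revenue is $a$ outside $(s,u]$, and peaks at $u$ with value $au/s\ge a+a(u-s)$.

For $1\le b\le B$ put $f_b=\varepsilon/\Delta_{b-1}$ and $x_b=1-b(1-a)/B$. Set $x_0=x_{-1}=1$ and $t_{-1}=0$. Let $b^*$ be the first $b\ge1$ with $t_b\ge\varepsilon/(2w_{b-1})$. It exists because $w_{B-1}=\varepsilon$.

For $0\le b<b^*$, let $H_b$ be the event that, for every $1\le i\le b$, at most a fraction $f_i$ of the stores charges $x_i$ or less before $t_i$. This event is determined at time $t_{b-1}$. By (6),
$$\text{on }H_b,\text{ the exposure of }[a,x_i]\text{ by time }t_i\text{ is at most }\Delta_i^{-3}\quad(-1\le i\le b).\tag{9}$$
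One of the following two cases must occur.

*Case 1: the firm tests too many stores.* Suppose $\mathbb P_0(H_{b-1}\setminus H_b)\ge1/B$ for some $b<b^*$. Write $\Delta=\Delta_{b-1}$, and divide $(x_b,x_{b-1}]$ into $\lceil1/\Delta\rceil$ equal intervals.

By (9), on $H_{b-1}$ at least half of these have exposure at most $2\Delta^{-2}$ by time $t_{b-1}$. Hence there is an interval $(s,u]$ such that the event $A$ on which both this bound and $H_{b-1}\setminus H_b$ hold has $\mathbb P_0(A)\ge1/(2B)$. Lemma 2.3 gives $\mathbb P_{s,u}(A)\ge c$.

On $A$, a fraction at least $f_b$ of the stores charges at most $s$ throughout $[1/2,1]$. The loss under $\mathbb P_{s,u}$ is therefore at least $cf_b\Delta=c\varepsilon$.

*Case 2: the firm waits too long.* Suppose $\mathbb P_0(H_{b-1})\ge1/B$ for $b=b^*$. Write $w=w_{b-1}$. Divide $(x_b,x_{b-1}]$ into $\lceil1/w\rceil$ equal intervals, and the upper half of each interval into $\lceil w/\varepsilon\rceil$ equal pieces. By (9), two bounds hold on $H_{b-1}$:

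- The average exposure of an interval by time $t_{b-2}$ is at most $w\Delta_{b-2}^{-3}\le w^{-2}$.
- The average exposure of a piece by time $t_{b-1}$ is at most $\varepsilon\Delta_{b-1}^{-3}=d_{b-1}^{-2}\le w^{-2}$.

By Markov's inequality, for at least half of the pieces both the piece and its interval have these exposures at most $4w^{-2}$. So there is a piece $(u,u']$, in an interval with left endpoint $s$, such that the event $A$ on which these two bounds and $H_{b-1}$ hold has $\mathbb P_0(A)\ge1/(2B)$. By construction, $u-s\ge cw$ and $u'-u\ge c\varepsilon$.

The prices for period $b-1$ are set at time $t_{b-2}$, so $A$ is already determined then. Lemma 2.3 and the bound for the interval give $\mathbb P_{s,u}(A)\ge c$.

Let $Y$ be the fraction of stores charging at most $u$ at time $t_b/2$. It is determined at time $t_{b-1}$. One of $A\cap\{Y<1/2\}$ and $A\cap\{Y\ge1/2\}$ has $\mathbb P_{s,u}$-probability at least $c$.

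On the first event, half of the stores stay above the peak until time $t_b/2$. The loss under $\mathbb P_{s,u}$ is then at least $cwt_b\ge c\varepsilon$.

For the second event, note that the curves of $\mathbb P_{s,u}$ and $\mathbb P_{s,u'}$ differ only on the piece, and by $O(w)$. By Lemma 2.3, the event also has $\mathbb P_{s,u'}$-probability at least $c$. On it, half of the stores charge at most $u$ throughout $[1/2,1]$. The loss under $\mathbb P_{s,u'}$ is then at least $c(u'-u)\ge c\varepsilon$. □

### 4.4 Discussion

Table 1 lists the exponents. The last row comes from $\alpha_2=2$, $\alpha_3=10/11$ and $\alpha_4=50/91$.

*Table 1: Exponent of $1/\Lambda$ in the loss, with sufficiently many identical stores. The first row is the known rate for batched bandits.*

| | $B=2$ | $B=3$ | $B=4$ | $B\to\infty$ |
|---|---|---|---|---|
| Finitely many actions, no constraint | 1/3 | 3/7 | 7/15 | 1/2 |
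| Fixed grid, markdowns | 1/4 | 1/3 | 3/8 | 1/2 |
| Continuous range, markdowns | 1/5 | 11/43 | 91/323 | 1/3 |

The two markdown rows approach their limits at different speeds. On a grid the distance is $1/(2B)$. On a continuous range it shrinks geometrically. To see this, let $\lambda=(1+\sqrt{13})/6<0.77$, which solves $3\lambda^2=\lambda+1$. Then (5) gives $y_b\le\lambda^b$, and $y_{B-1}=0$ gives $\alpha_B\le y_{B-2}+y_{B-3}\le3\lambda^{B-1}$. Hence $0<1/3-\gamma_B\le\lambda^{B-1}/3$.

When stores differ, the error from sampling stores compounds with the noise in sales. For $B=3$, Theorem 3.2 gives
$$\varepsilon^*=\max\big\{\Lambda^{-1/3},\ (m\sqrt\Lambda)^{-1/4},\ m^{-3/7}\big\}.$$
For $\Lambda^{7/10}<m<\Lambda^{5/6}$, the mixed term exceeds both pure terms.

## 5 Appendix

**Proof of Lemma 2.1:** Let $n=m-B+1$ and $\Lambda'=\Lambda n/m\ge\Lambda/2$. Let $Q_b$ be the nonincreasing, right-continuous step function on $[0,n)$ that equals $p$ on an interval of length $n\mu_b(p)$. Extend it by $1$ to the left and by $a$ to the right. Since $\mu_{b+1}\preceq\mu_b$, we have $Q_{b+1}\le Q_b$.

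At time $t_{b-1}+u\tau_b$, for $0\le u<1$, store $i$ charges
$$Q_b(i+b-B-1+u).$$
The argument increases throughout the season, so no price rises. Call a store *active* when its argument lies in $[0,n)$. In each period the arguments of the active stores cover $[0,n)$ exactly once. Their sales at $p$ are the required count, with $E_b(p)=\Lambda'\tau_b\mu_b(p)$.

Couple the system with one in which stock never runs out. In that system, let $V$ and $N$ be the revenue and sales of the active stores, and $N'$ the other sales. Prices are at most one, so actual revenue is at least $V-(N+N'-S)^+$. We have $\mathbb EV=\Lambda'\,\mathbb E[U\cdot r]$ and $\mathbb EN'\le\Lambda-\Lambda'\le\Lambda B/m$. The difference $N-\Lambda'U\cdot q$ is a sum of martingale differences with total variance at most $\Lambda$. These three facts give the revenue bound.

For the last claim, take any policy of the informed firm, and let $\nu$ be its expected occupation measure on $P$ before stock runs out. Its revenue is $\Lambda\,\nu\cdot r$, and $\nu\cdot q\le\rho$. Add the missing mass at price $1$. The added revenue is at least the added penalty in $\Phi$, so the resulting distribution has value at least $\nu\cdot r$. □

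**Proof of Lemma 2.3:** Let $Z$ be the likelihood ratio of $\mathbb P$ to $\mathbb P'$ up to time $t$, and let $I_t=\sum_i\int_0^t(\lambda_i-\lambda_i')^2/\lambda_i'$. By the likelihood formula for point processes, $Z^2e^{-I_t}$ is the likelihood ratio of the intensities $\lambda_i^2/\lambda_i'$ to the intensities $\lambda_i'$. So it has mean one under $\mathbb P'$. Therefore
$$\mathbb P(A)^2=\big(\mathbb E'[Z\mathbf 1_A]\big)^2\le\mathbb P'(A)\,\mathbb E'[Z^2\mathbf 1_A]\le e^I\,\mathbb P'(A).\qquad\square$$

**Proof of Lemma 3.1:** Hoeffding (1963) shows that a sum of $k$ draws without replacement from numbers in $[0,1]$ deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/k}$. So, with probability at least $1-2K/m^2$, every run of $k$ consecutive stores satisfies
$$\Big|\sum_i\big(q_i(p)-q(p)\big)\Big|\le\sqrt{2k\ln m}\quad\text{for all }p\in G .$$

In the schedule of Lemma 2.1, the active stores that charge $p$ in period $b$ are consecutive, and at most two of them charge it for only part of the period. Their total weight is $x=n\mu_b(p)\ge m\mu_b(p)/2$. Their weighted average demand therefore differs from $q(p)$ by at most
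$$\min\Big\{1,\ \sqrt{2\ln m/x}+2/x\Big\}\le6\sqrt{\ln m/(m\mu_b(p))}.$$
This holds however the plan adapts, because the previous bound covers all runs.

Given the order of the stores and the past, $N_b(p)$ is Poisson with mean $E_b(p)$ times this average. This proves the claim about the good event. Weighting the last bound by $\mu_b(p)$ and summing over $p$, the sales and revenue rates each change by at most $6\sqrt{K\ln m/m}$. This proves the revenue bound. □
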